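\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array,longtable}
\usepackage[margin=2.2cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\sT}{\mathtt{T}}
\newcommand{\st}{\mathtt{t}}
\newcommand{\sF}{\mathtt{F}}
\newcommand{\sff}{\mathtt{f}}

\begin{document}

\begin{center}
{\large\textbf{A Short Uniform Proof of Cut Admissibility\\ in Bisequent Calculi for Three-valued Propositional Logics}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}\footnotesize
\textbf{Abstract:} Indrzejczak and Petrukhin proved by Dragalin's method that two cut rules are admissible in their bisequent calculi for three-valued propositional logics. We give a short constructive proof for every such calculus whose rules match the truth tables. This covers all their calculi, after a necessary correction of the rules for \L ukasiewicz's additive disjunction. Axioms, weakening, contraction and cut are treated as one kind of inference, and a longest principal formula is removed from the whole derivation at once. The proof uses no inversion or contraction lemma, no permutation or reduction of cuts, and no completeness theorem. It turns a derivation with $n$ distinct principal formulae and any number of cuts into a cut-free proof of height at most $2n$.

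\medskip
\textbf{Keywords:} Bisequent Calculus, Cut Elimination, Three-valued Logic, Structural Rules
\end{quote}

\paragraph{Preliminary note.} The result reproved here is the cut admissibility theorem of \cite[Theorem 6.4]{IP24}. Only definitions are taken from that paper. The rules for one connective, $\vee_L$, are misstated in its arXiv version, and cut is not admissible for them as printed. Section \ref{Calculi} gives a counterexample and the correct rules. All other rules are unchanged.

\section{Introduction}\label{Intro}

This paper gives a short proof of cut admissibility for the bisequent calculi (BSC) of Indrzejczak and Petrukhin \cite{IP23,IP24}. These calculi operate on pairs of sequents and formalise a large family of three-valued propositional logics with one set of axioms. Their cut theorem has since been applied to further logics \cite{Pet26}. Our proof assumes only that the rules are \emph{exact}: the premisses of each rule describe precisely the corresponding part of the truth table.

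The syntactic proof in \cite{IP24} has five stages. Axioms are reduced to atomic ones, and height-preserving weakening, invertibility and contraction are established in turn. Both cuts are then removed by a double induction, in which every connective needs its own reductions. The general theory of Baaz, Ferm\"uller and Zach \cite{BFZ,Zach} obtains such reductions uniformly, by resolution, but keeps the rest of Gentzen's procedure. For classical propositional logic, Pulcini \cite{Pulcini} has simplified the Tait--Schwichtenberg procedure, with height bounds in terms of the end-sequent.

There is also a short indirect argument, noted in \cite{IP24}. One proves soundness, shows that proof search terminates, extracts a countermodel from a failed search, and observes that cut preserves validity. This establishes admissibility, but it discards the given proofs and searches for a new one.

Our argument transforms the given proofs, and it needs neither the five stages nor soundness, termination of search or completeness. We call an inference \emph{structural} if it is correct when all formulae are regarded as unrelated atoms. Axioms and cuts are structural. Now take a longest principal formula of a derivation and decompose it in every bisequent. Its own logical inferences disappear, the other logical inferences survive, and structural inferences remain structural. When no principal formula is left, the end-bisequent is an axiom. Thus the induction runs on a single number, and each step is one pass through the derivation.

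Several ingredients have precedents. Reading positions as sets of values is the sets-as-signs method \cite{Haehnle,BFSZ}, and the description of premisses by rectangles is taken from \cite{IP24}. Valuations which are not truth-functional have been used in the study of cut since Sch\"utte \cite{Schuette}. The closest work known to us is that of P\v renosil \cite{Prenosil}, who admits general structural rules in calculi for super-Belnap logics and reduces them to atomic instances; compare also Br\"unnler's atomic cuts \cite{Bruennler}. Global transformations which remove all top-level cuts were given by Buss \cite{Buss}, and the removal of a maximal expression from an entire derivation is familiar from the first $\varepsilon$-theorem \cite{HB}. What we add is the observation that the class of \emph{all} structural inferences is closed under decomposition, for a one-line reason, and that this suffices for the theorem.

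Section \ref{Logics} fixes the notation. Section \ref{Calculi} lists the rules and checks that they are exact. Section \ref{Syntactic} contains the proof. Section \ref{Comments} gives an example and derives the height bound and adequacy. Section \ref{Conclusion} concludes.

\section{Logics and Bisequents}\label{Logics}

Let $V=\{1,u,0\}$. We fix a propositional language in which each connective $c$, of arity $n\geq1$, has a truth table $\underline c:V^n\to V$. The constants $\top,U,\bot$, with values $1,u,0$, may be present; they do not count as compound formulae.

A \emph{bisequent} has the form $\Gamma\Rightarrow\Delta\mid\Pi\Rightarrow\Sigma$, with four finite multisets of formulae. We name the four positions by \emph{signs}:
\[
\sT=\{1\},\qquad \sff=\{u,0\},\qquad \st=\{1,u\},\qquad \sF=\{0\}.
\]
The bisequent is then written as one multiset $\Gamma^{\sT},\Delta^{\sff},\Pi^{\st},\Sigma^{\sF}$ of signed formulae. The letters $B,C,E,P$ denote such multisets, and a comma denotes their union. We say that $\varphi$ \emph{occurs} in $B$ if some $\varphi^s$ is an element of $B$; occurrences inside longer formulae do not count.

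The \emph{axioms} are the bisequents in which $\Gamma\cap\Delta$, $\Pi\cap\Sigma$ or $\Gamma\cap\Sigma$ is nonempty. Equivalently, some formula, not necessarily atomic, carries two disjoint signs. If constants are present, a bisequent is also an axiom when a constant carries a sign which omits its value.

A \emph{marking} is any function $m$ from formulae to $V$ which gives the constants their values. It need not respect the truth tables. It \emph{fits} $B$ if $m(\varphi)\in s$ for every $\varphi^s$ in $B$.

\begin{lemma}\label{Axioms}
A bisequent is an axiom iff no marking fits it.
\end{lemma}
\begin{proof}
Clearly no marking fits an axiom. In any other bisequent a formula carries at most one of $\sT,\sff$ and at most one of $\st,\sF$, and if it carries two signs they intersect. Mark each formula with a value common to its signs, choosing for a constant its own value.
\end{proof}

\section{Bisequent Calculi}\label{Calculi}

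A calculus has one \emph{logical rule} for each connective $c$ and sign $s$:
\[
\frac{E,P_1\qquad\cdots\qquad E,P_k}{E,\varphi^s}\qquad\text{where }\varphi=c(\psi_1,\dots,\psi_n)\text{ and }k\geq0.
\]
The context $E$ is arbitrary, $\varphi$ is the \emph{principal formula}, and each $P_j$ consists of signed copies of the \emph{side formulae} $\psi_1,\dots,\psi_n$. We put $R(\varphi^s)=\{P_1,\dots,P_k\}$. A \emph{proof} is a finite tree built from axioms by logical rules, and $\vdash B$ means that $B$ has a proof. In particular, proofs are cut-free.

A premiss of a rule schema determines a rectangle in $V^n$. Its $i$th side is the intersection of the signs given to $\psi_i$, or $V$ if there are none. The rule is \emph{exact} if the union of its rectangles is $\underline c^{-1}(s)$, and a calculus is exact if all its rules are. In an exact calculus, therefore, every marking $m$ satisfies
\begin{equation}\label{Exact}
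m\text{ fits some }P\in R(\varphi^s)\quad\text{iff}\quad\underline c\bigl(m(\psi_1),\dots,m(\psi_n)\bigr)\in s.
\end{equation}
Every truth table has exact rules. Indeed, $\{1\}=\sT$, $\{u\}=\st\cap\sff$ and $\{0\}=\sF$, so one may take a premiss for each cell of $\underline c^{-1}(s)$.

The table below lists all the connectives of \cite{IP24}. For a logic \textbf{L} of that paper, BSC-L consists of the axioms and the rules for the connectives of \textbf{L}. Truth tables are written row by row, with arguments in the order $1,u,0$. A premiss is coded by a word whose $i$th letter is the sign of $\psi_i$; the letter \texttt{u} stands for the pair $\psi_i^{\st},\psi_i^{\sff}$, and \texttt{*} means that $\psi_i$ is absent. For instance, the entry \texttt{Tf, tF} for $\to_L$ in column $\sff$ is the rule
\[
\frac{\psi_1,\Gamma\Rightarrow\Delta,\psi_2\mid\Pi\Rightarrow\Sigma\qquad\Gamma\Rightarrow\Delta\mid\psi_1,\Pi\Rightarrow\Sigma,\psi_2}{\Gamma\Rightarrow\Delta,\psi_1\to_L\psi_2\mid\Pi\Rightarrow\Sigma}.
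\]
The additional axiom schemata of \cite{IP24} for $\circ_1$ and $\circ_2$ are counted as logical rules with no premisses.

{\small
\begin{longtable}{|c|>{\ttfamily}l|>{\ttfamily}l|>{\ttfamily}l|>{\ttfamily}l|>{\ttfamily}l|}
\hline
$c$ & \textrm{truth table} & $\sT\ (\Gamma)$ & $\sff\ (\Delta)$ & $\st\ (\Pi)$ & $\sF\ (\Sigma)$\\
\hline
\endhead
$\neg$ & 0u1 & F & t & f & T\\
$\neg_H$ & 001 & F & t & F & t\\
$\neg_B$ & 011 & f & T & f & T\\
$\neg_P$ & u01 & F & t & F, T & u\\
$\neg_{DP}$ & 01u & u & F, T & f & T\\
$\Diamond$ & 110 & t & F & t & F\\
$\Box$ & 100 & T & f & T & f\\
\hline
$\wedge$ & 1u0 uu0 000 & TT & f*, *f & tt & F*, *F\\
$\vee$ & 111 1uu 1u0 & T*, *T & ff & t*, *t & FF\\
$\to$ & 1u0 1uu 111 & F*, *T & tf & f*, *t & TF\\
\hline
$\wedge_w$ & 1u0 uuu 0u0 & TT & f*, *f & tt, u*, *u & FF, TF, FT\\
$\vee_w$ & 1u1 uuu 1u0 & TT, TF, FT & ff, u*, *u & t*, *t & FF\\
$\to_w$ & 1u0 uuu 1u1 & TT, FF, FT & tf, u*, *u & f*, *t & TF\\
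\hline
$\wedge_{mC}$ & 1u0 uuu 000 & TT & f*, *f & tt, u* & F*, TF\\
$\vee_{mC}$ & 111 uuu 1u0 & T*, FT & ff, u* & t*, *t & FF\\
$\to_{mC}$ & 1u0 uuu 111 & TT, F* & tf, u* & f*, *t & TF\\
\hline
$\wedge_K$ & 1u0 uu0 0u0 & TT & f*, *f & tt, *u & *F, FT\\
$\vee_K$ & 1u1 1uu 1u0 & TF, *T & ff, *u & t*, *t & FF\\
$\to_K$ & 1u0 1uu 1u1 & *T, FF & tf, *u & f*, *t & TF\\
\hline
$\wedge_L$ & 1u0 u00 000 & TT & f*, *f & Tt, tT & ff, TF, FT\\
$\vee_L$ & 111 11u 1u0 & tt, T*, *T & fF, Ff & t*, *t & FF\\
$\to_L$ & 1u0 11u 111 & ft, *T, F* & Tf, tF & f*, *t & TF\\
\hline
$\wedge_S$ & 110 1u0 000 & Tt, tT & ff, TF, FT & tt & F*, *F\\
$\vee_S$ & 111 1u0 100 & T*, *T & ff & tt, TF, FT & fF, Ff\\
$\to_S$ & 100 1u0 111 & F*, *T & tf & ft, *T, F* & Tf, tF\\
$\to'_S$ & 1u0 110 1u1 & *T, FF, ut & Tf, tF, Fu & F*, *t & tF\\
\hline
$\wedge_{Se}$ & 110 110 000 & tt & F*, *F & tt & F*, *F\\
$\vee_{Se}$ & 111 111 110 & t*, *t & FF & t*, *t & FF\\
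$\to_{Se}$ & 110 110 111 & F*, *t & tF & F*, *t & tF\\
\hline
$\wedge_C$ & 100 000 000 & TT & f*, *f & TT & f*, *f\\
$\vee_C$ & 111 100 100 & T*, *T & ff & T*, *T & ff\\
$\to_C$ & 100 111 111 & f*, *T & Tf & f*, *T & Tf\\
\hline
$\to_{Sl}$ & 1u0 111 111 & f*, *T & Tf & f*, *t & TF\\
$\to_H$ & 1u0 110 111 & ft, *T, F* & Tf, tF & F*, *t & tF\\
$\to_J$ & 1u0 1u0 111 & F*, *T & tf & F*, *t & tF\\
$\to_R$ & 100 110 111 & ft, *T, F* & Tf, tF & ft, *T, F* & Tf, tF\\
$\to_T$ & 100 11u 111 & ft, *T, F* & Tf, tF & f*, *T & Tf\\
\hline
$\circ_1$ & 11u 111 11u & u*, *t & TF, FF & T*, f* & \textrm{no premisses}\\
$\circ_2$ & 11u 111 111 & f*, *t & TF & T*, f* & \textrm{no premisses}\\
\hline
\end{longtable}}

\begin{proposition}\label{Table}
Every calculus BSC-L given by the table is exact.
\end{proposition}
\begin{proof}
In each line, the rectangles in column $s$ cover just those cells of the truth table whose entries belong to $s$. This is read off directly. For example, \texttt{Tf} and \texttt{tF} cover $(1,u)$, $(1,0)$ and $(u,0)$, which are the cells where $\to_L$ takes the value $u$ or $0$.
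\end{proof}

The line for $\vee_L$ is the corrected one. The arXiv version of \cite{IP24} gives $\vee_L$ the rules of $\vee$ for $\sT,\sff$ and the rules of $\wedge_L$ for $\st,\sF$. To see that cut then fails, let $\chi=p\vee_Lq$. The bisequent $p^{\sT},\chi^{\sff}$ is provable and $\chi^{\sT},\chi^{\sF}$ is an axiom, so cut yields $p^{\sT},\chi^{\sF}$. This is not an axiom, and the only rule applicable to it has the unprovable premiss $p^{\sT},p^{\sT},q^{\sF}$.

\section{Admissibility of Cut and other Structural Rules}\label{Syntactic}

Fix an exact calculus. An inference from $B_1,\dots,B_k$ to $B$, with $k\geq0$, is \emph{structural} if every marking which fits $B$ fits some $B_i$. A \emph{derivation} is a finite tree of inferences, each specified as logical or structural, whose leaves are inferences without premisses. Its \emph{principal formulae} are those of its logical inferences. By Lemma \ref{Axioms}, axioms are the structural inferences with $k=0$, so every proof is a derivation.

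Let $\varphi=c(\psi_1,\dots,\psi_n)$. Write a bisequent as $B=B_0,\varphi^{s_1},\dots,\varphi^{s_r}$, where $r\geq0$ and $\varphi$ does not occur in $B_0$. Its \emph{unfolding} at $\varphi$ is the finite set
\[
B^*=\bigl\{\,(B_0,P_1,\dots,P_r)\ :\ P_1\in R(\varphi^{s_1}),\ \dots,\ P_r\in R(\varphi^{s_r})\,\bigr\}.
\]
Thus $B$ follows from the members of $B^*$ by $r$ layers of logical inferences with principal formula $\varphi$.

For a marking $m$, let $m'$ agree with $m$ except that $m'(\varphi)=\underline c(m(\psi_1),\dots,m(\psi_n))$. The two markings agree on $B_0$, so (\ref{Exact}), applied to each $\varphi^{s_j}$, gives
\begin{equation}\label{Unfold}
m\text{ fits some member of }B^*\quad\text{iff}\quad m'\text{ fits }B.
\end{equation}

\begin{lemma}[Unfolding]\label{Unfolding}
Let $X$ be the set of principal formulae of a derivation, and let $\varphi$ be a longest formula in $X$. For every bisequent $B$ of the derivation, each member of $B^*$ has a derivation whose principal formulae lie in $X\setminus\{\varphi\}$.
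\end{lemma}
\begin{proof}
We pass from the leaves to the root. Let $B$ be inferred from $B_1,\dots,B_k$, and suppose that the members of $\mathcal S=B_1^*\cup\dots\cup B_k^*$ have been derived as required. Let $C\in B^*$.

\smallskip
\textbf{Case 1.} The inference is structural. If $m$ fits $C$, then $m'$ fits $B$ by (\ref{Unfold}), so $m'$ fits some $B_i$, so $m$ fits a member of $B_i^*$ by (\ref{Unfold}). Hence the inference from $\mathcal S$ to $C$ is structural.

\smallskip
\textbf{Case 2.} The inference is logical, with $B=E,\chi^s$. Its side formulae are shorter than $\chi$, so none of them is $\varphi$. Therefore
\[
\mathcal S=\{\,(E',P)\ :\ E'\in E^*,\ P\in R(\chi^s)\,\}.
\]
If $\chi=\varphi$, this set is $B^*$, and $C$ has already been derived. If $\chi\neq\varphi$, then $C=E',\chi^s$ for some $E'\in E^*$, and $C$ follows from members of $\mathcal S$ by the same rule with context $E'$.
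\end{proof}

\begin{theorem}[Elimination of structural inferences]\label{Elimination}
In an exact calculus, every derivation of $B$ can be effectively transformed into a proof of $B$.
\end{theorem}
\begin{proof}
By induction on the number of distinct principal formulae. If there are none, all inferences are structural. A marking fitting $B$ could then be followed upwards to an inference without premisses, which is impossible. So $B$ is an axiom by Lemma \ref{Axioms}.

Otherwise unfold at a longest principal formula $\varphi$. Lemma \ref{Unfolding} constructs derivations of the members of $B^*$ with fewer principal formulae, and the induction hypothesis turns them into proofs. The rules for $\varphi$ then yield $B$.
\end{proof}

The two cut rules of \cite{IP24} act on the first and the second sequent respectively. In signed notation they are
\[
(Cut\mid)\ \ \frac{B,\varphi^{\sff}\qquad C,\varphi^{\sT}}{B,C}
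\qquad\qquad
(\mid Cut)\ \ \frac{B,\varphi^{\sF}\qquad C,\varphi^{\st}}{B,C}.
\]

\begin{theorem}[Admissibility of cut]\label{Cut}
In every exact calculus, and in particular in every BSC-L of Section \ref{Calculi}, the rules $(Cut\mid)$ and $(\mid Cut)$ are admissible. So are weakening and contraction in all four positions. In each case a proof of the conclusion is effectively obtained from proofs of the premisses.
\end{theorem}
\begin{proof}
Both cuts are structural, since $\sff\cup\sT=\sF\cup\st=V$. Weakening and contraction are structural, since every signed formula of the premiss belongs to the conclusion. Append the inference to the given proofs and apply Theorem \ref{Elimination}.
\end{proof}

\section{Comments on the Method and its Consequences}\label{Comments}

Nothing in this section is needed for Theorem \ref{Cut}. We first show what has become of the usual reductions. Consider $(Cut\mid)$ on $\varphi=p\to_Lq$, where $\varphi$ does not occur in $B,C$. Unfolding turns it into
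\[
\frac{B,p^{\sT},q^{\sff}\qquad B,p^{\st},q^{\sF}\qquad C,p^{\sff},q^{\st}\qquad C,q^{\sT}\qquad C,p^{\sF}}{B,C}.
\]
This inference is structural, because its five rectangles cover $V^2$. In \cite{IP24} it has to be rebuilt from four cuts and three blocks of contractions. Here it is left as it stands.

The transformation itself only rewrites bisequents, and markings serve only to verify it. The notion of a structural inference also has a description which mentions no values.

\begin{proposition}
The inference from $B_1,\dots,B_k$ to $B$ is structural iff, for every $C$, the bisequent $B,C$ is an axiom whenever all the bisequents $B_i,C$ are axioms.
\end{proposition}
\begin{proof}
If the inference is structural, a marking which fits $B,C$ fits some $B_i,C$, and Lemma \ref{Axioms} applies. Conversely, suppose that $m$ fits $B$ but no $B_i$. Choose in each $B_i$ an element $\varphi_i^{s_i}$ with $m(\varphi_i)\notin s_i$, and let $C$ consist of the formulae $\varphi_i$ with the complementary signs $V\setminus s_i$. Each $B_i,C$ is an axiom, but $B,C$ is not, since $m$ fits it.
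\end{proof}

So Theorem \ref{Elimination} says that, in an exact calculus, an inference which preserves axioms in every context also preserves provability.

The same induction gives a bound. The \emph{height} of a proof is the largest number of logical inferences on a branch.

\begin{theorem}[Height bound]\label{Height}
In an exact calculus, if $B$ has a derivation with at most $n$ distinct principal formulae, then $B$ has a proof of height at most $2n$.
\end{theorem}
\begin{proof}
By induction on $n$. We may assume that $B$ is not an axiom, so the derivation has a longest principal formula $\varphi$. Delete repetitions of signed formulae from $B$, obtaining $C$, and append the structural inference from $B$ to $C$. Since $C$ is not an axiom, $\varphi$ occurs in it at most twice. Hence $C$ follows from $C^*$ by at most two layers of logical inferences. By Lemma \ref{Unfolding} and the induction hypothesis, the members of $C^*$ have proofs of height at most $2(n-1)$. This gives a proof of $C$ of height at most $2n$. Adding the deleted copies to all its nodes gives a proof of $B$.
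\end{proof}

The bound does not depend on the number of cuts or on the lengths of the formulae.

Finally, completeness is a consequence of Theorem \ref{Elimination}. A \emph{homomorphism} is a marking which respects all the truth tables, and a bisequent is \emph{valid} if no homomorphism fits it.

\begin{theorem}[Soundness and completeness]
In an exact calculus, $\vdash B$ iff $B$ is valid.
\end{theorem}
\begin{proof}
Axioms are valid by Lemma \ref{Axioms}, and logical rules preserve validity by (\ref{Exact}).

Conversely, let $B$ be valid. Write $[\psi:1]$ for $\psi^{\sT}$, $[\psi:0]$ for $\psi^{\sF}$, and $[\psi:u]$ for the pair $\psi^{\st},\psi^{\sff}$. Consider the finitely many bisequents
\begin{equation}\label{Rows}
[\psi_1:a_1],\dots,[\psi_n:a_n],\varphi^s,
\end{equation}
where $\varphi=c(\psi_1,\dots,\psi_n)$ is a subformula of a formula of $B$ and $\underline c(a_1,\dots,a_n)\notin s$. Each is provable by the rule for $\varphi^s$: by (\ref{Exact}) no marking fits any of the premisses, so they are axioms.

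Let $m$ fit $B$. Then $m$ violates the truth table at some such $\varphi$, for otherwise the homomorphism which agrees with $m$ on variables would fit $B$. Put $a_i=m(\psi_i)$ and choose a sign $s$ containing $m(\varphi)$ but not $\underline c(a_1,\dots,a_n)$. Then $m$ fits (\ref{Rows}). So $B$ follows from the bisequents (\ref{Rows}) by one structural inference, and Theorem \ref{Elimination} gives $\vdash B$.
\end{proof}

In particular, for finite $\Gamma$, the consequence $\Gamma\models\varphi$ is equivalent to $\vdash\Gamma^{\sT},\varphi^{\sff}$ when only $1$ is designated, and to $\vdash\Gamma^{\st},\varphi^{\sF}$ when $1$ and $u$ are designated.

\section{Conclusion}\label{Conclusion}

Much of the work in a Gentzen-style proof comes from requiring that a cut be replaced by other cuts. Once arbitrary structural inferences are allowed at intermediate stages, cut admissibility for exact bisequent calculi follows from the description of axioms in Lemma \ref{Axioms} and the two cases of Lemma \ref{Unfolding}. For a new connective one only has to compare its rules with its truth table.

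The height-preserving lemmata of \cite{IP24} are not needed here and have not been reproved, and we have not treated its separate interpolation theorem. The argument is propositional: it relies on each signed formula having one finite set of premisses, and we make no claim about quantifier rules.

\end{document}
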